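\documentclass{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\begin{document}
\title{Half-Sample Averaging for Non-smooth Stochastic Optimization:\\ Fast and Locally Optimal Rates in Every Norm}
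\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast rates in non-smooth stochastic convex optimization come from curvature of the expected loss. The known ways of exploiting it need an algorithm built for the geometry at hand, or curvature of every individual loss, or uniform convergence, which fails for general convex losses. We show that a single averaging scheme needs none of these: train on random halves of the sample, by any method, and average the results. If the expected loss is $\lambda$-strongly convex with respect to an \emph{arbitrary} norm, then the error after $n$ examples is at most $8G^2/\lambda n$, even when the individual runs have constant error. More generally, for \emph{every} convex objective, the error is controlled by the local Rademacher complexity of \emph{linear} functions on the sublevel sets of that objective. The scheme knows neither the norm nor the sublevel sets, and has no parameters. We prove a lower bound in terms of the same quantity around every objective, which matches up to constants whenever the complexity follows a power law. Finally, combining the scheme with polynomial-decay averaging gives high-probability bounds, including $\Ocal(G^2\log(1/\delta)/\lambda n)$ in the strongly convex case, again in every norm.
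\end{abstract}

\section{Introduction}

We study the basic problem of learning with a convex loss. Given i.i.d.\ examples $z_1,\ldots,z_n$, we wish to minimize $F(\bw)=\E[f(\bw;z)]$ over a convex domain $\Wcal$, where each $f(\cdot;z)$ is convex and $G$-Lipschitz, but need not be smooth. The achievable error depends on the shape of $F$ around its minimum. In Euclidean space, it is of order $1/\sqrt{n}$ in general and of order $1/n$ if $F$ is strongly convex. We ask what determines it for an arbitrary $F$ and an arbitrary norm, and whether it can be attained without knowing either.

The method we analyze takes one line to state. Let $A$ be any procedure which approximately minimizes the training loss, for example many passes of stochastic gradient descent (SGD). Writing $S_I=(z_i)_{i\in I}$, we return
\begin{equation}\label{eq:half}
\bw_n=2^{-n}\sum_{I\subseteq\{1,\ldots,n\}}A(S_I),
\end{equation}
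or a Monte Carlo estimate of this vector. We call this \emph{half-sample averaging}. It is a form of bagging \cite{Breiman96}.

Our starting point is the work of Shamir and Zhang \cite{ShamirZhang13}. Assuming only that the \emph{expected} loss $F$ is $\lambda$-strongly convex, they showed that each iterate of one-pass SGD has error $\Ocal(G^2\log(n)/\lambda n)$, and that a running polynomial-decay average has error $\Ocal(G^2/\lambda n)$. Other methods with the latter rate appear in \cite{HazanKale11,RakhShaSri12}, and high-probability versions in \cite{Harvey19,HarveyLR19}. These results use a Hilbert norm, and step sizes tuned to $\lambda$. For other norms there is restarted mirror descent \cite{JuditskyNesterov14}. It must be supplied with a prox-function suited to the norm, and its bound carries a constant of that prox-function, which in general grows with the dimension. Versions which adapt to unknown curvature lose logarithmic or doubly logarithmic factors \cite{JuditskyNesterov14,CarmonHinder22}. Further shapes of $F$, such as H\"older growth \cite{RamdasSingh13} or growth around a sparse minimizer \cite{ANW12}, have been handled by separate multi-stage algorithms.

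Statistical learning theory has a uniform way of treating such cases: the error of empirical risk minimization (ERM) is bounded by a local Rademacher complexity of the loss class \cite{BBM05,Koltchinskii06,LRS15}. However, this theory rests on uniform convergence, and for general convex losses it gives nothing until the sample size grows with the dimension. This is not an artifact of the analysis, since ERM itself can have constant error \cite{SSSS09,Feldman16,CLY24}. ERM does attain $\Ocal(G^2/\lambda n)$ in any norm if \emph{every} $f(\cdot;z)$ is strongly convex \cite{SSSS09}, but it can fail completely if only $F$ is (see \secref{sec:examples}). As to instance-dependent guarantees, \cite{ZCDL16} introduced a local minimax complexity for stochastic convex optimization, and attained it up to logarithmic factors in dimension one.

We show that after averaging over half-samples, a localization theory holds for all convex losses, with the loss class replaced by the much smaller class of linear functions. In detail:
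\begin{itemize}
\item If $F$ is $\lambda$-strongly convex with respect to any norm, then $\bw_n$ has expected error at most $8G^2/\lambda n$ (\thmref{thm:str}). To our knowledge, no method was known to attain this rate in all norms, even when given the norm and $\lambda$.
\item For every convex $F$, the expected error is bounded in terms of an offset Rademacher complexity $\Lambda$ of linear functions, which depends on the losses only through $F$ and $G$ (\thmref{thm:local}). The rates for strong convexity, H\"older growth and sparsity follow simultaneously, with no extra logarithmic factors.
\item The polynomial-decay average of $\bw_1,\bw_2,\ldots$ satisfies a high-probability version of this bound, for every confidence level (\thmref{thm:hp}).
\item Around every objective $F$, no algorithm can have error below $\Lambda$, up to a constant factor in $G$ (\thmref{thm:lower}). This holds even if the algorithm is told $F$ and the noise in the losses is linear.
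\end{itemize}

Several ingredients have precedents. Bagging is known to stabilize arbitrary algorithms \cite{SBW24}, and to give optimal PAC learners \cite{Larsen23}. Closest to our work are the leave-one-out analyses of bagging for adversarially robust classification by Montasser \cite{Montasser26} and by Hanneke and Shaeiri \cite{HannekeShaeiri26}, the latter of which also averages over prefixes of the sample. The passage from leave-one-out bounds to high probability, via a forward and a reverse martingale, is due to Aden-Ali et al.\ \cite{ACSZ23}. Linear Rademacher complexity appears as a worst-case lower bound for convex learning in \cite{Sridharan12}. Our new ingredient is a recursion through \emph{partially} averaged predictors. It shows that averaging behaves like a restarted algorithm which is handed the unknown sublevel sets of $F$.

Our results concern the use of examples, not of computation. Unlike SGD, the scheme revisits the data many times, and it requires each loss to be convex, not just $F$.

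\section{Preliminaries}\label{sec:prelim}

Throughout, $\Wcal\subset\reals^d$ is compact and convex, and $\norm{\cdot}$ is an arbitrary norm with dual norm $\norm{\cdot}_*$. The dimension $d$ plays no role in our theorems. Each $f(\cdot;z)$ is convex on $\Wcal$, and $\nabla f(\bw;z)$ denotes a subgradient at $\bw$. Except in \thmref{thm:str}, which needs less, we assume that $\norm{\nabla f(\bw;z)}_*\le G$ for all $\bw,z$. Such subgradients exist whenever the losses are $G$-Lipschitz. All maps are assumed measurable. We fix a minimizer $\bw^*$ of $F$, and write
\[
\tF(\bw)=F(\bw)-F(\bw^*),\qquad \tf(\bw;z)=f(\bw;z)-f(\bw^*;z),\qquad D=\max_{\bw\in\Wcal}\norm{\bw-\bw^*}.
\]
The function $F$ is \emph{$\lambda$-strongly convex} if for all $\bw,\bw'\in\Wcal$ and $a\in[0,1]$,
\[
F(a\bw+(1-a)\bw')\le aF(\bw)+(1-a)F(\bw')-\frac{\lambda}{2}a(1-a)\norm{\bw-\bw'}^2 .
\]
Letting $a\to0$ with $\bw'=\bw^*$ gives $\tF(\bw)\ge\frac\lambda2\norm{\bw-\bw^*}^2$. If moreover $\tF(\bw)\le G\norm{\bw-\bw^*}$, then $D\le 2G/\lambda$ and $\tF\le 2G^2/\lambda$.

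The \emph{base learner} $A$ maps finite samples, including the empty one, to $\Wcal$, and does not depend on the order of the examples. Our only requirement is that it fits its training set up to accuracy $\epsilon\ge0$:
\begin{equation}\label{eq:fit}
\sum_{z\in U}\tf(A(U);z)\le \epsilon|U|\qquad\text{for every sample $U$.}
\end{equation}
Any empirical minimizer satisfies this with $\epsilon=0$, however ties are broken. Randomized procedures are covered as well. If such a procedure satisfies \eqref{eq:fit} in expectation, we let $A(U)$ be its mean output on a randomly ordered $U$, which satisfies \eqref{eq:fit} by convexity.

Note that the norm does not enter \eqref{eq:half}. Hence each of our bounds holds for all norms at once.

\section{Convergence of Half-Sample Averages}\label{sec:individual}

We start with strongly convex $F$, where the mechanism is easiest to see. The second-moment condition below is the one used in \cite{ShamirZhang13}.

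\begin{theorem}\label{thm:str}
Suppose that $F$ is $\lambda$-strongly convex with respect to $\norm{\cdot}$, and that $\E[\norm{\nabla f(\bw;z)}_*^2]\le G^2$ for each $\bw\in\Wcal$. Then for all $n$,
\[
\E[F(\bw_n)-F(\bw^*)]\le \epsilon+\frac{8G^2}{\lambda(n+4)} .
\]
\end{theorem}
\begin{proof}
We analyze a larger family of predictors, in which some examples are always used and the others are subsampled. For samples $U,V$, let $B(U,V)$ be the average of $A(U\cup V')$ over all $2^{|V|}$ subsamples $V'$ of $V$. Let $r(j,k)=\E[\tF(B(U,V))]$, where $U,V$ are independent i.i.d.\ samples of sizes $j,k$. We need to bound $r(0,n)$.

Let $z$ be a fresh example, and set $\bx^-=B(U,V)$ and $\bx^+=B(U\cup\{z\},V)$. By convexity, $\tf(\bx^+;z)$ is at most the average of $\tf(A(U\cup\{z\}\cup V');z)$ over $V'$. For each fixed set of indices defining $V'$, the examples in $U\cup\{z\}\cup V'$ are i.i.d.\ and $A$ treats them symmetrically. So \eqref{eq:fit} gives $\E[\tf(\bx^+;z)]\le\epsilon$. On the other hand, $\bx^-$ is independent of $z$, and therefore
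\begin{align}
r(j,k)=\E[\tf(\bx^-;z)]&\le\E[\tf(\bx^+;z)]+\E[\inner{\nabla f(\bx^-;z),\bx^--\bx^+}]\notag\\
&\le\epsilon+G\sqrt{\E[\norm{\bx^+-\bx^-}^2]}.\label{eq:far}
\end{align}
Thus a large error forces $\bx^+$ and $\bx^-$ to be far apart. But their midpoint is exactly $B(U,V\cup\{z\})$, and strong convexity rewards us for averaging distant points:
\[
r(j,k+1)\le\frac{r(j+1,k)+r(j,k)}{2}-\frac{\lambda}{8}\E[\norm{\bx^+-\bx^-}^2].
\]
Substituting \eqref{eq:far} and writing $e(j,k)=\frac{\lambda}{8G^2}(r(j,k)-\epsilon)$, we obtain
\[
e(j,k+1)\le\frac{e(j+1,k)}{2}+\frac{e(j,k)}{2}-\max\{e(j,k),0\}^2 .
\]
We claim that $e(j,k)\le1/(k+4)$ for all $j,k$. The moment condition implies $\tF(\bw)\le G\norm{\bw-\bw^*}$, so $\tF\le2G^2/\lambda$, which proves the claim for $k=0$. The map $x\mapsto x/2-\max\{x,0\}^2$ is non-decreasing on $(-\infty,1/4]$. Hence if the claim holds for $k$ and all $j$, then
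\[
e(j,k+1)\le\frac1{k+4}-\frac1{(k+4)^2}\le\frac1{k+5}.
\]
The theorem is the case $j=0$, $k=n$.
\end{proof}

We now turn to an arbitrary convex $F$. Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs, and define the \emph{local linear complexity}
\begin{equation}\label{eq:lambda}
\Lambda(m)=\Lambda_{F,G}(m)=\max_{\norm{\bg_1}_*,\ldots,\norm{\bg_m}_*\le G}\;\E\left[\max_{\bw\in\Wcal}\left\{\frac2m\sum_{i=1}^m\sigma_i\inner{\bg_i,\bw-\bw^*}-\frac14\tF(\bw)\right\}\right].
\end{equation}
This is an offset Rademacher complexity in the sense of \cite{LRS15}. The important point is that the vectors $\bg_i$ are fixed before the signs are drawn and do not depend on $\bw$. It will be convenient to use the conjugate function
\[
\Psi(\by)=\max_{\bw\in\Wcal}\left\{\inner{\by,\bw-\bw^*}-\tF(\bw)\right\},
\]
which is convex, non-negative and vanishes at $\mathbf{0}$. In this notation, $\Lambda(m)=\frac14\max\E[\Psi(\frac8m\sum_i\sigma_i\bg_i)]$. Clearly $\Lambda_{F,G}(m)$ is non-decreasing in $G$. It is non-increasing in $m$, because a mean of $m+1$ vectors is the average of their $m+1$ leave-one-out means, and $\Psi$ is convex. We also define
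\[
\bar\Lambda(n)=\sum_{l=1}^\infty2^{-l}\Lambda\left(\left\lceil\frac{n}{l(l+1)}\right\rceil\right).
\]
If $\Lambda(m)\le am^{-p}$ for all $m$, then $\bar\Lambda(n)\le C_p\,an^{-p}$, where $C_p=\sum_l2^{-l}(l(l+1))^p<\infty$. In particular, $C_1=8$.

\begin{theorem}\label{thm:local}
For any convex $F$, any $n\ge1$, and any positive integers $m_1,\ldots,m_L$ with $\sum_{l}(m_l-1)\le n$,
\begin{equation}\label{eq:series}
\E[F(\bw_n)-F(\bw^*)]\le\frac43\epsilon+\sum_{l=1}^L4^{1-l}\Lambda(m_l)+4^{-L}GD .
\end{equation}
In particular, the expected error is at most $\frac43\epsilon+2\bar\Lambda(n)$. It is also at most $\frac43(\epsilon+\Lambda(\lceil n/L\rceil))+4^{-L}GD$ for every $L\ge1$.
\end{theorem}

The proof uses a chain of predictors leading from a single run of $A$ to the full average. For a sample $S=(z_1,\ldots,z_N)$ and $\sigma\in\{\pm1\}^N$, let $A_\sigma$ be the output of $A$ on the examples with $\sigma_i=+1$. Let $\sigma$ be uniform, let $J$ be an independent uniformly random subset of $\{1,\ldots,N\}$ of size $j$, and define the random vector
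\[
W_j(S)=\E_\circ[A_\sigma\mid J,\sigma_J].
\]
Here and below, $\E_\circ$ denotes expectation over signs and index sets, with the examples held fixed. In words, we freeze the signs of $j$ random examples and average over the remaining signs. Thus $W_0(S)$ is the half-sample average, and $W_N(S)$ is a single run of $A$. The distribution of $W_j(S)$ does not depend on the order of $S$.

The following lemma bounds the leave-one-out error at one link of the chain by a fraction of the \emph{true} error at a less averaged link. We write $S^{-i}$ for $S$ with $z_i$ removed.

\begin{lemma}\label{lem:loo}
For every fixed sample $S$ of size $N$, and all $j\ge0$, $m\ge1$ with $j+m\le N$,
\[
\frac1N\sum_{i=1}^N\E_\circ\left[\tf(W_j(S^{-i});z_i)\right]\le\epsilon+\Lambda(m)+\frac14\E_\circ\left[\tF(W_{j+m}(S))\right].
\]
\end{lemma}
\begin{proof}
Draw a uniformly random pair of disjoint index sets $J,I$ of sizes $j,m$, independently of $\sigma$. Let $\bx=\E_\circ[A_\sigma\mid J,I,\sigma_{J\cup I}]$, which is distributed as $W_{j+m}(S)$. Let $\E'$ denote $\E_\circ$ conditioned on $(J,I,\sigma_J)$. Under this conditioning, $\bx$ is a function of $\sigma_I$ alone. For $i\in I$, put
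\[
\bx_i^\pm=\E'[A_\sigma\mid\sigma_i=\pm1]=\E'[\bx\mid\sigma_i=\pm1],\qquad\bg_i=-\nabla f(\bx_i^-;z_i).
\]
Then $\bx_i^+-\bx_i^-=2\E'[\sigma_i(\bx-\bw^*)]$, and $\bg_i$ is determined by $(J,I,\sigma_J)$. Using the subgradient inequality at $\bx_i^-$, and then Jensen's inequality at $\bx_i^+$,
\begin{align}
\tf(\bx_i^-;z_i)&\le\tf(\bx_i^+;z_i)+\inner{\bg_i,\bx_i^+-\bx_i^-}\notag\\
&\le2\E'\left[\mathbf{1}_{\sigma_i=1}\tf(A_\sigma;z_i)\right]+2\E'\left[\sigma_i\inner{\bg_i,\bx-\bw^*}\right].\label{eq:three}
\end{align}
We average \eqref{eq:three} over $i\in I$, apply $\E_\circ$, and consider the three terms in turn.

A uniformly chosen element $i$ of $I$ is uniform on $\{1,\ldots,N\}$. Given $i$, the set $J$ is a uniform subset of the other indices, so $\bx_i^-$ is distributed as $W_j(S^{-i})$. The left side therefore becomes the left side of the lemma.

Since $I$ is independent of $\sigma$, the first term on the right becomes
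\[
\frac2N\E_\circ\left[\sum_{i:\sigma_i=1}\tf(A_\sigma;z_i)\right]\le\frac2N\cdot\frac{\epsilon N}{2}=\epsilon,
\]
where we used \eqref{eq:fit}.

For the last term, the vectors $\bg_i$ do not depend on $\sigma_I$, and $\bx\in\Wcal$. So by \eqref{eq:lambda},
\[
\E'\left[\frac2m\sum_{i\in I}\sigma_i\inner{\bg_i,\bx-\bw^*}\right]\le\Lambda(m)+\frac14\E'[\tF(\bx)].
\]
Adding up proves the lemma.
\end{proof}

\begin{proof}[Proof of \thmref{thm:local}]
Extend the sample to an infinite i.i.d.\ sequence, and let $S_N=(z_1,\ldots,z_N)$. The extra examples are used only in the analysis. Let $j_0=0$ and $j_l=m_1+\cdots+m_l$, so that $j_l\le n+l$ by assumption. Define $r_l=\E[\tF(W_{j_l}(S_{n+l}))]$.

Apply \lemref{lem:loo} to $S_{n+l+1}$ with $j=j_l$ and $m=m_{l+1}$, and take expectations. Since $z_i$ is independent of $S_{n+l+1}^{-i}$, every summand on the left has expectation $r_l$. Hence
\[
r_l\le\epsilon+\Lambda(m_{l+1})+\frac14r_{l+1}.
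\]
We have $r_0=\E[\tF(\bw_n)]$ and $r_L\le GD$, so iterating gives \eqref{eq:series}. For the first special case, take $m_l=\lceil n/(l(l+1))\rceil$, which is allowed because $\sum_l1/(l(l+1))\le1$. Then let $L\to\infty$ and use $4^{1-l}\le2\cdot2^{-l}$. For the second, take $m_l=\lceil n/L\rceil$.
\end{proof}

The recursion resembles the analysis of epoch-based methods \cite{HazanKale11,JuditskyNesterov14}, where each epoch works in a smaller region than the previous one. Here the epochs exist only in the proof, so nobody has to know what the regions are.

As a first example, suppose that $F$ is $\lambda$-strongly convex. Let $\bw_\pm$ be the maximizers in $\Psi(\by\pm\bh)$. Using their midpoint as a candidate in $\Psi(\by)$ gives
\[
\Psi(\by+\bh)+\Psi(\by-\bh)\le2\Psi(\by)+\norm{\bh}_*\norm{\bw_+-\bw_-}-\frac\lambda4\norm{\bw_+-\bw_-}^2\le2\Psi(\by)+\frac{\norm{\bh}_*^2}{\lambda}.
\]
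Averaging over the signs one at a time, we get $\E[\Psi(\frac8m\sum_i\sigma_i\bg_i)]\le32G^2/\lambda m$. Therefore
\begin{equation}\label{eq:strlambda}
\Lambda(m)\le\frac{8G^2}{\lambda m},\qquad\bar\Lambda(n)\le\frac{64G^2}{\lambda n},
\end{equation}
which recovers the rate of \thmref{thm:str}. More examples are given in \secref{sec:examples}.

\section{Polynomial-Decay Averaging}\label{sec:averaging}

So far, we have bounded the expected error of each individual $\bw_n$. To obtain high-probability bounds, we also average over time. Let $\bw_t$ be the half-sample average of the first $t$ examples. The polynomial-decay average of \cite{ShamirZhang13}, with parameter $\eta\ge0$, is given by $\bar\bw_1^\eta=\bw_1$ and
\[
\bar\bw_t^\eta=\frac{t-1}{t+\eta}\bar\bw_{t-1}^\eta+\frac{\eta+1}{t+\eta}\bw_t .
\]
It does not require the final sample size $T$ to be known. We have $\bar\bw_T^\eta=\sum_{t=1}^T\alpha_t\bw_t$, where the weights sum to $1$ and satisfy $\alpha_t/\alpha_{t-1}=(t-1+\eta)/(t-1)$. The largest weight is thus $\alpha_T=(\eta+1)/(T+\eta)$. For $\eta=1$, the weights are $\alpha_t=2t/(T(T+1))$.

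The cost of high confidence depends only on the radii of the sublevel sets of $F$, through
\[
\Gamma(\gamma)=\max_{\bw\in\Wcal}\left\{2\gamma G^2\norm{\bw-\bw^*}^2-\frac12\tF(\bw)\right\}.
\]

\begin{theorem}\label{thm:hp}
For any convex $F$, any $T\ge1$, $\delta\in(0,1)$ and $0<\gamma\le1/(2GD)$, with probability at least $1-\delta$,
\[
F(\bar\bw_T^\eta)-F(\bw^*)\le4\epsilon+4\sum_{t=1}^T\alpha_t\bar\Lambda(t)+4\Gamma(\gamma)+\frac{8(\eta+1)\log(8/\delta)}{\gamma(T+\eta)} .
\]
In particular, if $F$ is $\lambda$-strongly convex with respect to any norm and $\eta=1$, then with probability at least $1-\delta$,
\[
F(\bar\bw_T^{1})-F(\bw^*)\le4\epsilon+\frac{128G^2(4+\log(8/\delta))}{\lambda T}.
\]
\end{theorem}
Neither $\gamma$ nor $\delta$ is used by the algorithm.
\begin{proof}
We apply the two-martingale argument of \cite{ACSZ23} at every link of the chain. Extend the sample to an infinite sequence as before. Let $m_l(t)=\lceil t/(l(l+1))\rceil$ and $j_l(t)=m_1(t)+\cdots+m_l(t)\le t+l$, with $j_0(t)=0$. Define
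\[
\Phi_{l,t}=\E_\circ\left[\tF(W_{j_l(t)}(S_{t+l}))\right],\qquad Q_l=\sum_{t=1}^T\alpha_t\Phi_{l,t}.
\]
By convexity, $\tF(\bar\bw_T^\eta)\le Q_0$.

Fix $l\ge0$, and let $\delta_l=\delta/2^{l+2}$, $N_t=t+l+1$ and $\beta_t=\gamma\alpha_t/\alpha_T\le\gamma$. Consider the loss on the next example and its leave-one-out counterpart,
\[
x_t=\E_\circ\left[\tf(W_{j_l(t)}(S_{N_t-1});z_{N_t})\right],\qquad
y_t=\frac1{N_t}\sum_{i=1}^{N_t}\E_\circ\left[\tf(W_{j_l(t)}(S_{N_t}^{-i});z_i)\right].
\]
Since $|\tf(\bw;z)|\le G\norm{\bw-\bw^*}$, we have $|\beta_tx_t|\le1/2$. By Jensen's inequality and the definition of $\Gamma$, we also have
\begin{equation}\label{eq:var}
2\gamma x_t^2\le2\gamma G^2\,\E_\circ\left[\norm{W_{j_l(t)}(S_{N_t-1})-\bw^*}^2\right]\le\Gamma(\gamma)+\frac12\Phi_{l,t}.
\end{equation}
Recall that $e^{u-u^2}\le1+u$ for $|u|\le1/2$. Consequently, any random variable $u$ with $|u|\le1/2$ satisfies
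\begin{equation}\label{eq:mgf}
\E\left[\exp\left(u-u^2-\E[u]\right)\right]\le1,
\end{equation}
and the same holds for conditional expectations.

Going forward in time, $\E[x_t\mid S_{N_t-1}]=\Phi_{l,t}$. We apply \eqref{eq:mgf} conditionally to $u=-\beta_tx_t$ for $t=T,\ldots,1$, and then use Markov's inequality. This shows that with probability at least $1-\delta_l$,
\begin{equation}\label{eq:forward}
\sum_t\beta_t\Phi_{l,t}\le\sum_t\beta_tx_t+\sum_t\beta_t^2x_t^2+\log(1/\delta_l).
\end{equation}

Going backward in time, let $\Ecal_t$ be the $\sigma$-field of events invariant under permutations of the first $N_t$ examples. These $\sigma$-fields decrease with $t$. The variable $x_t$ is symmetric in the first $N_t-1$ examples, so $x_s$ and $y_s$ are $\Ecal_t$-measurable for all $s>t$. By exchangeability, $\E[x_t\mid\Ecal_t]=y_t$. We apply \eqref{eq:mgf} to $u=\beta_tx_t$ conditionally on $\Ecal_t$, for $t=1,\ldots,T$. This shows that with probability at least $1-\delta_l$,
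\begin{equation}\label{eq:backward}
\sum_t\beta_tx_t\le\sum_t\beta_ty_t+\sum_t\beta_t^2x_t^2+\log(1/\delta_l).
\end{equation}

We now add \eqref{eq:forward} and \eqref{eq:backward}, bound $2\beta_t^2x_t^2\le\beta_t\cdot2\gamma x_t^2$ using \eqref{eq:var}, and multiply by $\alpha_T/\gamma$. The result is
\[
\frac12Q_l\le\sum_t\alpha_ty_t+\Gamma(\gamma)+\frac{2\alpha_T}{\gamma}\log(1/\delta_l).
\]
\lemref{lem:loo} holds for every sample, and gives $y_t\le\epsilon+\Lambda(m_{l+1}(t))+\frac14\Phi_{l+1,t}$. Therefore
\begin{equation}\label{eq:level}
Q_l\le\frac12Q_{l+1}+2\epsilon+2\Gamma(\gamma)+2\sum_t\alpha_t\Lambda(m_{l+1}(t))+\frac{4\alpha_T}{\gamma}\log(1/\delta_l).
\end{equation}
Since $\sum_{l\ge0}2\delta_l=\delta$, with probability at least $1-\delta$ this holds for all $l\ge0$. Multiply \eqref{eq:level} by $2^{-l}$ and sum over $l$. Using $Q_l\le GD$ and $\sum_{l\ge0}2^{-l}\log(1/\delta_l)=2\log(8/\delta)$, we get the first bound of the theorem.

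In the strongly convex case, take $\gamma=\lambda/8G^2$. Then $\Gamma(\gamma)=0$, and $\gamma GD\le1/4$ because $D\le2G/\lambda$. The second bound follows from \eqref{eq:strlambda} and $\sum_t\alpha_t/t=2/(T+1)$.
\end{proof}

If $\Lambda(m)=\Ocal(m^{-p})$, then $\sum_t\alpha_t\bar\Lambda(t)=\Ocal(T^{-p})$ for any fixed $\eta\ge0$ with $\eta>p-1$. For $p=1$, uniform averaging ($\eta=0$) would put an extra $\log(T)$ in the bound, just as it does for SGD. When $F$ has no curvature, we can still use $\Gamma(\gamma)\le2\gamma G^2D^2$, and the last two terms of the bound become $\Ocal(GD\sqrt{\log(8/\delta)/T})$ for $T\ge\log(8/\delta)$.

\section{Examples and a Lower Bound}\label{sec:examples}

We first evaluate $\Lambda$ in a few more cases. Write $\bxi=\frac1m\sum_{i=1}^m\sigma_i\bg_i$. We use the Kahane--Khintchine inequality \cite{LedouxTalagrand91}: for every $q\ge1$ there is a constant $K_q$ such that $(\E[|\bxi|^q])^{1/q}\le K_q\E[|\bxi|]$ for every seminorm $|\cdot|$ and all $\bg_1,\ldots,\bg_m$.

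\paragraph{Fixed points.} Let $Z(r)=\max\{\inner{\bxi,\bw-\bw^*}:\tF(\bw)\le r\}\ge0$. Suppose that for some $r_m>0$, we have $\E[Z(r)]\le\sqrt{r\,r_m}$ for all $r\ge r_m$ and all admissible $\bg_i$. This is the usual sub-root condition of \cite{BBM05}, imposed on linear functions only. Then $\Lambda(m)=\Ocal(r_m)$. Indeed, applying Kahane--Khintchine to the seminorm $\max_{\tF(\bw)\le r}|\inner{\cdot,\bw-\bw^*}|$ gives $\E[Z(r)^3]=\Ocal((r\,r_m)^{3/2})$. We split $\Wcal$ according to the value of $\tF$, and use $\max\{x-a,0\}\le x^3/a^2$ for $x\ge0$, $a>0$. The expectation in \eqref{eq:lambda} is then at most
\[
2\E[Z(r_m)]+\sum_{k\ge0}\E\left[\max\left\{2Z(2^{k+1}r_m)-2^{k-2}r_m,0\right\}\right]
\le2r_m+\Ocal(r_m)\sum_{k\ge0}2^{-k/2}.
\]

\paragraph{H\"older growth.} Suppose that the norm is Euclidean, and that $\tF(\bw)\ge\mu\norm{\bw-\bw^*}^\kappa$ for some $\kappa>1$. Then the inner maximum in \eqref{eq:lambda} is at most $\max_{u\ge0}\{2u\norm{\bxi}-\mu u^\kappa/4\}$, and $\E[\norm{\bxi}]\le G/\sqrt m$. Up to factors depending only on $\kappa$, \thmref{thm:local} gives the error bound
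\[
\epsilon+\left(\frac{G^\kappa}{\mu\,n^{\kappa/2}}\right)^{1/(\kappa-1)}.
\]
This is the rate of \cite{RamdasSingh13,JuditskyNesterov14}, obtained with no knowledge of $\kappa$ or $\mu$ and with no logarithmic loss. Without any growth, $\Lambda(m)\le2GD/\sqrt m$.

\paragraph{Sparsity.} Suppose that the losses are $G$-Lipschitz in the $\ell_1$ norm, $\bw^*$ has $s$ non-zero entries, $\Wcal$ is the $\ell_1$ ball of radius $\norm{\bw^*}_1$, and $\tF(\bw)\ge\frac\lambda2\norm{\bw-\bw^*}_2^2$. Every $\bw\in\Wcal$ then satisfies $\norm{\bw-\bw^*}_1\le2\sqrt s\norm{\bw-\bw^*}_2$. Hence $\Lambda(m)\le32s\max\E[\norm{\bxi}_\infty^2]/\lambda$, and the error is $\Ocal(\epsilon+sG^2\log(2d)/\lambda n)$. A rate of this form is obtained in \cite{ANW12} by a specialized multi-stage method.

\paragraph{The averaging is essential.} Consider the following variant of an example from \cite{SSSS09}. Let $\Wcal$ be the Euclidean unit ball with $d=2^n$, let $z$ be uniform on $\{0,1\}^d$, and let $f(\bw;z)=\sum_k z_kw_k^2$. The losses are convex and $2$-Lipschitz, and $F(\bw)=\frac12\norm{\bw}^2$ is $1$-strongly convex. With probability at least $1-1/e$, some coordinate vanishes in all $n$ examples. In that case every subsample has a standard basis vector among its empirical minimizers, and any such vector has error $1/2$. So a valid base learner can have constant error, while \thmref{thm:str} bounds the expected error of its half-sample average by $32/n$. An average of $K$ basis vectors has error at least $1/2K$, so $\Omega(n)$ runs can be necessary.

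Polynomially many runs are also enough. If we replace \eqref{eq:half} by the average of $K$ runs on independent random halves, the expected error grows by at most $GD/\sqrt K$ for the Euclidean norm. For any other norm, John's theorem gives $GD\sqrt{d/K}$.

\bigskip

Finally, we show that $\Lambda$ is the right quantity around every objective, and not only in the worst case over a class. We perturb a given $F$ by small linear terms, which on average do not make it more complex.

\begin{theorem}\label{thm:lower}
Let $F$ be any convex $G$-Lipschitz function on $\Wcal$, and let $n\ge1$. There is a finite family of learning problems, indexed by $\tau$, whose losses equal $F$ plus a $G$-Lipschitz linear function, with the following properties. Let $F_\tau$ be the expected loss in problem $\tau$, and let $\tau$ be uniformly random.
\begin{enumerate}
\item The output $\hat\bw$ of any algorithm which receives $n$ examples satisfies
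\[
\E\left[F_\tau(\hat\bw)-\min_{\Wcal}F_\tau\right]\ge2\Lambda_{F,G/24}(n).
\]
\item For every $m\le3n$, we have $\E_\tau[\Lambda_{F_\tau,2G}(m)]\le\Lambda_{F,4G}(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N=3n$. Choose $\bg_1,\ldots,\bg_n$ of dual norm at most $G$ which attain
\[
H=\max\;\E\left[\Psi\left(\frac1N\sum_{i=1}^n\sigma_i\bg_i\right)\right]=4\Lambda_{F,G/24}(n),
\]
and let $\bg_1,\ldots,\bg_N$ consist of three copies of this list. For $\tau\in\{\pm1\}^N$, an example is a pair $(i,\tau_i)$ with $i$ uniform on $\{1,\ldots,N\}$, and its loss is $F(\bw)-\tau_i\inner{\bg_i,\bw-\bw^*}$. For a set of indices $U$, let $\by_U=\frac1N\sum_{i\in U}\tau_i\bg_i$, and let $\by_\tau$ be the same sum over all indices. We may assume that $F(\bw^*)=0$. Then $F_\tau(\bw)=\tF(\bw)-\inner{\by_\tau,\bw-\bw^*}$, and $\min F_\tau=-\Psi(\by_\tau)$.

Let $U$ be the set of indices seen by the algorithm. It has at most $n$ elements and is independent of $\tau$. Given the sample, the unseen signs remain uniform, so
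\[
\E[F_\tau(\hat\bw)]=\E\left[\tF(\hat\bw)-\inner{\by_U,\hat\bw-\bw^*}\right]\ge-\E[\Psi(\by_U)]\ge-H.
\]
On the other hand, $\by_\tau=\frac1N\sum_{i=1}^ns_i\bg_i$, where the $s_i$ are independent sums of three signs. The sign of $s_i$ is uniform and independent of $|s_i|$, and $\E[|s_i|]=3/2$. Applying Jensen's inequality to the magnitudes $|s_i|$, and then using $\Psi(\frac32\by)\ge\frac32\Psi(\by)$, we get $\E[\Psi(\by_\tau)]\ge\frac32H$. The expected error is thus at least $H/2$, which proves the first claim.

For the second claim, let $\bw_\tau$ minimize $F_\tau$. The conjugate function associated with $F_\tau$ is
\[
\Psi_\tau(\by)=\Psi(\by+\by_\tau)-\Psi(\by_\tau)-\inner{\by,\bw_\tau-\bw^*}.
\]
Take $\by=\frac8m\sum_{i=1}^m\sigma_i\bg_i'$ with $\norm{\bg_i'}_*\le2G$. This vector has mean zero, and $\Psi$ is convex and non-negative, so
\[
\E_\sigma[\Psi_\tau(\by)]\le\frac12\E_\sigma[\Psi(2\by)]+\frac12\Psi(2\by_\tau)\le2\Lambda_{F,4G}(m)+\frac12\Psi(2\by_\tau).
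\]
Moreover, $\E_\tau[\Psi(2\by_\tau)]\le4\Lambda_{F,G/4}(3n)\le4\Lambda_{F,4G}(m)$ by monotonicity. Maximizing over the $\bg_i'$, averaging over $\tau$ and dividing by $4$ completes the proof.
\end{proof}

Consider now any $2G$-Lipschitz convex losses whose expected losses are the functions $F_\tau$. By \thmref{thm:local} and the second claim, half-sample averaging of an empirical minimizer has average error at most $2\bar\Lambda_{F,4G}(n)$. By the first claim, no algorithm beats $2\Lambda_{F,G/24}(n)$, already in the special case of linear noise. The two bounds agree up to a constant whenever $\Lambda_{F,G}(m)$ behaves like $G^qm^{-p}$ in the relevant range of $G$ and $m$.

\section{Discussion}\label{sec:discussion}

For one-pass SGD, the results of \cite{ShamirZhang13} show that averaging saves at most a logarithmic factor. We have seen that averaging over subsamples does much more. It turns any method which fits the training data, including one which overfits completely, into a method which exploits whatever curvature the expected loss has, in whatever norm. With the power-law proviso above, the difficulty of a non-smooth convex learning problem is therefore that of the same objective observed with linear noise of the same magnitude.

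Some questions remain. When $\Lambda$ decays faster than any power, as it does at a sharp minimum, our upper and lower bounds need not match, and we do not know the exact rate of half-sample averaging. Also, $\Lambda$ measures the noise by the Lipschitz constant, and it would be interesting to localize the subgradients in \eqref{eq:lambda} as well as the domain. Finally, our scheme is expensive. In the Euclidean case, reaching error $\rho$ by the estimates above takes $\Ocal((GD/\rho)^2)$ runs of SGD, each with $\Ocal((GD/\rho)^2)$ steps. We do not know whether a single run, with slowly changing random weights on the examples and a running average of its iterates, can achieve the same guarantees at a much lower cost.

\end{document}
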